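# Learning Security Games With a Known Post-Decision Kernel: Sample Bounds for Every Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender in a stochastic security game often knows the first stage of each transition, which leads to a post-decision state (PDS), and must learn the second. He, Dai and Ning gave a convergence theorem, without a rate, for their minimax-PDS algorithm. Bounds for linear transition models charge about $H^3/\varepsilon^2$ samples to every PDS, where $H$ is the effective horizon. This paper gives bounds that depend on the known kernel itself. Let $\kappa(B)$ be the largest one-step probability of reaching a set $B$ of PDSs, and call $\min\{H^3\kappa(B),H^4\kappa(B)^2\}/\varepsilon^2$ the demand of $B$. Fix in advance a sampling allocation that exceeds the demand by a polylogarithmic factor whenever $\kappa(B)>\varepsilon/(4H^2)$. Once play covers this allocation, a new algorithm returns, with high probability, the minimax quality function and a stationary defense policy, both to accuracy $\varepsilon$. This holds in finite zero-sum games with rewards in $[0,1]$, for all $\varepsilon\le H$, against any adaptive attacker. Conversely, suppose that the unknown stage may end the game, $H\ge2$ and $\varepsilon\le H/100$. Then, for every kernel, a fixed allocation that suffices for estimating the quality function under all rewards and second stages must supply a constant fraction of the demand whenever $\kappa(B)\ge100\varepsilon/H^2$. The resulting budget is governed by a smoothed maximal leakage of the kernel, which can stay bounded as the number of PDSs and the rank grow.**

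***Index Terms*—Information asymmetry, maximal leakage, post-decision state, reinforcement learning, sample complexity, stochastic game.**

## I. Introduction

A legitimate system (LS) under attack usually understands part of its own dynamics. It may know how energy reaches its battery or how packets reach its queue, while knowing little about the channel. Each observation spent on learning is collected while the attacker is active, so it matters how many observations this knowledge saves.

He, Dai and Ning [1] modeled the situation as a zero-sum stochastic game (SG) [2] with two-stage transitions. A known kernel leads to a post-decision state (PDS), and an unknown kernel leads on to the next state. Their main theorem states that minimax-PDS, a variant of minimax-Q [3], converges almost surely to the minimax quality function. The gain in speed is shown by simulation.

Later work supplies a partial answer. A PDS model is a linear transition model, for which sample bounds of order $dH^3/\varepsilon^2$ are available [4]–[6]. Here $d$ is the number of PDSs and $H$ is the effective horizon. This order cannot be improved for the worst kernel. However, it depends only on the size of the kernel. It does not distinguish a deterministic first stage from one that averages over a million PDSs.

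This paper measures the value of each kernel separately. It makes three contributions.

1) A new algorithm, halving-PDS, learns the quality function and a stationary policy at every accuracy $\varepsilon\le H$. It works with any preassigned sampling allocation that satisfies one explicit family of inequalities, as soon as play covers that allocation. The attacker may be adaptive, and most PDSs may remain unvisited. An anytime version converges almost surely when all PDSs recur, and has a finite-time error bound.

2) For every kernel, the same inequalities are necessary for estimating the quality function from a fixed allocation, up to a polylogarithmic factor and the constant in a threshold. This converse is a worst case over rewards and second stages. It allows the game to end, and it assumes $H\ge2$ and $\varepsilon\le H/100$.

3) The smallest such allocation is expressed through a family of linear programs. The factor $d$ is replaced by a quantity that never exceeds the rank of the kernel, and that can be at most $2$ for kernels of arbitrarily large rank.

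Section II sets up the model and recalls the existing guarantees. Section III gives the algorithm and the results, and Section IV evaluates them in three examples. Section V discusses earlier work and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation and Background

### A. Problem Formulation

Let $\mathcal S$, $\mathcal A$ and $\mathcal O$ be finite sets of states, LS actions and attacker actions, and put $\mathcal X=\mathcal S\times\mathcal A\times\mathcal O$. The players move simultaneously. The discount factor is $\beta\in[0,1)$, and $H=1/(1-\beta)$. A slot with triple $x=(s,a,o)$ has two stages.

1) The LS receives a known reward $r^k(x)$. A post-decision *label* $y$ in a finite set $\mathcal Y$ is drawn from the known kernel $K(\cdot|x)$.

2) An *outcome* $(r^u,s')$ is drawn from an unknown law $U(\cdot|y)$. It consists of a further reward and a next state $s'\in\mathcal S\cup\{\bot\}$.

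Both draws use fresh randomness, and the LS observes $x$, $y$ and the outcome. The total reward $r^k(x)+r^u$ lies in $[0,1]$, and the attacker receives its negative. The symbol $\bot$ means that the game has ended, for instance through a shutdown. Every value function is zero at $\bot$. Games that never end are a special case.

The model of [1] is recovered by taking $y=(\tilde s,a,o)$, where $\tilde s$ is the PDS. If the second stage is known not to depend on the actions, one may take $y=\tilde s$. For $B\subseteq\mathcal Y$ and $y\in\mathcal Y$, define

$$\kappa(B)=\max_{x}K(B|x),\qquad \bar K(y)=\max_xK(y|x).\tag{1}$$

Labels with $\bar K(y)=0$ are removed. For a vector $m$ on $\mathcal Y$, write $m(B)=\sum_{y\in B}m(y)$.

Let $\operatorname{val}$ denote the value of a matrix game. The minimax quality and value functions are the unique solution [2] of

$$Q_*(x)=\mathbb E\big[r^k(x)+r^u+\beta V_*(s')\,\big|\,x\big],\qquad V_*(s)=\operatorname{val}Q_*(s,\cdot,\cdot).\tag{2}$$

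The *security level* $V^\pi(s)$ of a stationary LS policy $\pi$ is its smallest expected discounted reward from $s$ over all attacker strategies. It satisfies $V^\pi\le V_*$. Inequalities and maxima of vectors are entrywise, and $\tilde O$ hides polylogarithmic factors.

During learning, the triple $x_n$ of slot $n$ may be any randomized function of the past. This covers a single trajectory with arbitrary exploration, restarts after $\bot$, and an attacker that knows the whole model.

### B. Minimax-PDS

Minimax-PDS keeps one number $\tilde Q(y)$ per label. After slot $n$ it sets

$$\tilde Q(y_n)\leftarrow(1-\alpha_n)\tilde Q(y_n)+\alpha_n\big[r^u_n+\beta V(s'_n)\big],$$

and recomputes $Q=r^k+K\tilde Q$ and $V=\operatorname{val}Q$. Proposition 1 of [1] asserts that $Q\to Q_*$ almost surely if $\alpha_n\in[0,1)$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Persistent exploration is implicit there, since an entry changes only when its label occurs.

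### C. Limitation of Existing Guarantees

If labels can be sampled directly, they play the role of the anchors of a linear transition model. The bound $\tilde O(|\mathcal Y|H^3/\varepsilon^2)$ is known in that setting for Markov decision processes (MDPs) and turn-based games when $\varepsilon\le\sqrt H$ [5].

Both this approach and minimax-PDS learn each label accurately. Yet (2) involves only averages over rows of $K$, and an average can be accurate when few of its terms have been sampled. Using this fact raises two difficulties. First, an adaptive attacker can correlate visit counts with outcomes. Second, each sample enters the estimates for many triples, so the rows of the empirical model are dependent. The usual leave-one-out argument controls one well-sampled label at a time and does not capture cancellation across labels.

## III. Halving-PDS Learning

### A. Demand and Exposure

*Definition 1:* The *demand* of a set $B\subseteq\mathcal Y$ at accuracy $\varepsilon$ is

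$$D_\varepsilon(B)=\frac{\min\{H^3\kappa(B),\,H^4\kappa(B)^2\}}{\varepsilon^2}.\tag{3}$$

The first term applies to sets with $\kappa(B)\ge1/H$, and the second to rarer sets.

Fix $0<\varepsilon\le H$ and $0<\delta<1$, and put

$$\begin{gathered}
\ell=\ln\frac{4H}{\varepsilon},\qquad J=1+\lceil\log_2(H\ell)\rceil,\qquad L=\ln\frac{2^{J+4}|\mathcal X|}{\delta},\\
\theta=\frac{\varepsilon}{32H(J+1)},\qquad \Lambda=\Lambda(\varepsilon,\delta)=2^{15}(J+1)^3L\ell .
\end{gathered}\tag{4}$$

The factor $\Lambda$ is polylogarithmic and does not involve $|\mathcal Y|$. Constants have not been optimized.

*Definition 2:* An *allocation* is a vector $m:\mathcal Y\to[0,\infty)$. It is *adequate* if

$$m(B)\ge\Lambda D_\varepsilon(B)\quad\text{whenever}\quad\kappa(B)>\frac{\varepsilon}{4H^2}.\tag{5}$$

The entries of an adequate allocation may be far below one. For example, $m=\Lambda H^3\bar K/\varepsilon^2$ is always adequate, because $\sum_{y\in B}\bar K(y)\ge\kappa(B)$.

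To realize a fractional allocation during play, the LS keeps one clock per label. In slot $n$ it draws an independent exponential variable $E_n$ of mean one, and updates the *exposure* of every label by

$$M_n(y)=M_{n-1}(y)+E_nK(y|x_n),\qquad M_0=0.\tag{6}$$

The record $(y_n,r^u_n,s'_n)$ receives the stamp $M_n(y_n)$. The expected exposure of a label equals its expected number of visits, but exposure can grow in slots where the label does not occur. The allocation $m$ is *covered* at time

$$T_m=\inf\{n:M_n(y)\ge m(y)\text{ for all }y\}.$$

Let $\lambda=m/(J+1)$. For $j=1,\dots,J+1$, batch $j$ consists of the records whose label $y$ and stamp $t$ satisfy $(j-1)\lambda(y)<t\le j\lambda(y)$. Lemma 1 in Appendix A shows that these batches come from independent Poisson samples, whatever the players do. If a simulator for labels is available, the LS can instead draw an independent Poisson$(\lambda(y))$ number of outcomes for each label and batch. This costs $m(\mathcal Y)$ samples in expectation.

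### B. Halving-PDS

For each triple $x$, the algorithm discards the labels in

$$B_x=\Big\{y:K(y|x)>\frac{4\varepsilon\,m(y)}{\Lambda H^2}\Big\}$$

and treats them as ending the game with no reward. Write $[\rho,s']$ for the unit point mass at total reward $\rho$ and next state $s'$. Batch $j$ gives the measure

$$\nu^j_x=K(B_x|x)\,[0,\bot]+\sum_{\substack{(y,r^u,s')\text{ in batch }j\\ y\notin B_x}}\frac{K(y|x)}{\lambda(y)}\,\big[r^k(x)+r^u,\,s'\big].\tag{7}$$

Let $\hat P^j_x$ be $\nu_x^j$ divided by its total mass, or $[0,\bot]$ if that mass is zero.

Values are now scaled by $1/H$. For $u\in[0,1]^{\mathcal S}$, a law $P$ of $(\rho,s')$ and a penalty $\eta\ge0$, define

$$Z_u(\rho,s')=(1-\beta)\rho+\beta u(s'),\qquad G_\eta(P,u)=PZ_u-\eta\Big(\operatorname{Var}_PZ_u+\frac1H\Big),\tag{8}$$

where $Pf$ is the integral of $f$ under $P$. The penalized Shapley operator of batch $j$ is

$$(\hat{\mathcal T}_{j,\eta}u)(s)=\max\Big\{0,\ \operatorname{val}\big[G_\eta(\hat P^j_{s,a,o},u)\big]_{a,o}\Big\}.\tag{9}$$

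**Algorithm 1: Halving-PDS.**

Initialization: collect the $J+1$ batches and set $u_0=0$. Put $h_j=2^{J-j}$ and $\eta_j=4\theta(J+1-j)$ for $0\le j\le J$.

Learning: for $j=1,\dots,J$,

1) compute $w_j$ by applying $\hat{\mathcal T}_{j,\eta_j+2\theta}$ to $u_{j-1}$ exactly $h_j$ times;
2) set $u_j=\max\{u_{j-1},w_j\}$.

Output: $\hat V=Hu_J$, $\hat Q(x)=H\,G_{2\theta}(\hat P^{J+1}_x,u_J)$, and a maximin strategy $\hat\pi(s)$ of each matrix $\hat Q(s,\cdot,\cdot)$.

The first round already gives an accurate value. The later rounds are needed for the policy, because acting greedily on an accurate value can lose a further factor $H$. Round $j$ certifies that the LS can secure $u_j$ in a game of $h_j$ slots with terminal payoff $u_j$. Each round halves this horizon and gives up a small part of the penalty. The last horizon is one, so the certificate holds slot by slot and yields a stationary policy.

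The algorithm makes at most $4H\ell$ sweeps in total. Although a batch is reused many times, the proof needs concentration only at vectors that are independent of that batch. Dependence between the rows $\hat P_x^j$ is therefore harmless.

*Proposition 1:* Let $0<\varepsilon\le H$, and let $m$ be an adequate allocation fixed before play. Under any rule for choosing the triples $x_n$, the following holds with probability at least $1-\delta$. If $T_m<\infty$, the output of Algorithm 1 satisfies

$$Q_*-\varepsilon\le\hat Q\le Q_*,\qquad V_*-\varepsilon\le\hat V\le V^{\hat\pi}.\tag{10}$$

With batches drawn from a simulator, (10) also holds with probability at least $1-\delta$.

*Proof:* See Appendix A. ■

For an anytime version, let $\varepsilon_i=2^{-i}H$, $\delta_i=2^{-i}\delta$ and $b_i=\Lambda(\varepsilon_i,\delta_i)H^3/\varepsilon_i^2$ for $i\ge1$. Put

$$W_n=\min_y\frac{M_n(y)}{\bar K(y)}.$$

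At time $n$, take the largest $i$ with $b_i\le W_n$. Let $(Q_n,\pi_n)$ be the output of Algorithm 1 for $\varepsilon_i$, $\delta_i$ and $m=b_i\bar K$. If there is no such $i$, use $Q_n=0$ and any policy.

*Corollary 1:* With probability at least $1-\delta$, simultaneously for all $n$ with $W_n>0$,

$$\max\big\{\|Q_n-Q_*\|_\infty,\ \|V^{\pi_n}-V_*\|_\infty\big\}\le\tilde O\Big(\sqrt{H^3/W_n}\Big).\tag{11}$$

The hidden factor is polylogarithmic in $|\mathcal X|$, $H$, $2+W_n$ and $1/\delta$. Moreover, $Q_n\to Q_*$ and $V^{\pi_n}\to V_*$ almost surely on the event that every label occurs infinitely often.

*Proof:* See Appendix B. ■

Corollary 1 retains the convergence conclusion of [1], for a different algorithm that stores its samples. A label-by-label analysis would have the smallest visit count in place of $W_n$. In (11), the exposure of each label is multiplied by $1/\bar K(y)$.

### C. Necessity of the Demand

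Consider a learner that knows $K$ and $r^k$, chooses triples or labels adaptively, and stops almost surely. Call it *$(\varepsilon,\delta)$-correct* if it outputs $\hat Q$ with $\|\hat Q-Q_*\|_\infty\le\varepsilon$ with probability at least $1-\delta$ in every game of Section II-A with kernel $K$ and discount factor $\beta$. Let $N(B)$ be the number of outcomes it observes at labels in $B$.

*Proposition 2:* Let $K$ be any kernel, $\beta\ge1/2$ and $\delta\le1/8$. Every $(\varepsilon,\delta)$-correct learner has the following properties.

(a) If $\varepsilon\le H/100$ and $\kappa(B)\ge100\varepsilon/H^2$, there is a game with kernel $K$ in which

$$\mathbb E N(B)\ge\frac{D_\varepsilon(B)}{5000}\ln\frac1{2.4\delta}.\tag{12}$$

(b) There is a single game with kernel $K$ in which, for all $B$ with $\kappa(B)\ge20\varepsilon$,

$$\mathbb E N(B)\ge\frac{\kappa(B)^2}{134\,\varepsilon^2}\ln\frac1{2.4\delta}.\tag{13}$$

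*Proof:* See Appendix C. ■

Say that a learner *uses the fixed allocation* $m$ if $\mathbb EN(\{y\})\le m(y)$ for all $y$ in all these games. By (12), such an allocation must satisfy (5), apart from the factor $\Lambda$ and numerical constants. Both terms of (3) are thus necessary for every kernel.

Part (a) can fail if the game is known never to end. If all rows of $K$ coincide in such a game, then $Q_*=r^k+H\,\mathbb E[r^u+\beta\operatorname{val}r^k(s',\cdot,\cdot)]$, and $\tilde O(H^2/\varepsilon^2)$ samples suffice.

### D. The Smallest Allocation

For $\tau\ge0$, let

$$C(\tau)=\min\Big\{\mu(\mathcal Y):\ \mu\ge0,\ \sum_y\big(K(y|x)-\mu(y)\big)_+\le\tau\text{ for all }x\Big\}.\tag{14}$$

This is a linear program. It asks for the lightest measure that dominates every row of $K$ up to mass $\tau$. The number $C(0)=\sum_y\bar K(y)$ is the exponential of the maximal leakage [8] from $x$ to $y$. Its smoothed form is a version of the smooth max-information used in channel simulation [9]. For $0<\varepsilon\le H$, define

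$$\Psi(\varepsilon)=\frac{H^4}{\varepsilon^2}\ \max_{\varepsilon/H^2\le\tau\le1/H}\tau\,C(\tau).\tag{15}$$

*Proposition 3:* The following hold for every kernel $K$.

(a) For $\varepsilon\le H$, some adequate allocation has $m(\mathcal Y)\le\Lambda\ell\,\Psi(\varepsilon/16)$. Also,

$$\Psi(\varepsilon)\le C(0)\frac{H^3}{\varepsilon^2},\qquad C(0)\le\operatorname{rank}K\le|\mathcal Y|.$$

(b) Let $\beta\ge1/2$ and $\varepsilon\le H/100$. If an $(\varepsilon,1/8)$-correct learner uses the fixed allocation $m$, then $m(\mathcal Y)\ge\Psi(100\varepsilon)$.

(c) Let $\beta\ge1/2$ and $\varepsilon\le1/(20H)$. Every $(\varepsilon,1/8)$-correct learner, adaptive or not, has $\mathbb EN(\mathcal Y)\ge\Psi(20H^2\varepsilon)$ in some game with kernel $K$.

*Proof:* See Appendix D. ■

Parts (a) and (b) determine the best fixed allocation up to logarithms and a constant rescaling of $\varepsilon$. Part (c) extends the conclusion to adaptive sampling when $\beta$ is held fixed. It does not determine the dependence on $H$ in the adaptive case.

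## IV. Applications in Security Games

### A. Anti-Jamming With a Finely Quantized Battery

Consider an energy harvesting transmitter as in [1], with $c$ channel states and battery levels $0,\dots,b^{\max}$. The harvested energy is uniform on $\{0,\dots,w-1\}$, and any overflow is lost. The label consists of the channel state and the battery level after harvesting. The second stage may depend on this label in any unknown way, but not on the actions.

Then $\bar K(y)\le1/w$ unless the battery is full, so

$$C(0)\le c\,(1+b^{\max}/w),\qquad\text{whereas}\qquad|\mathcal Y|=c\,(1+b^{\max}).$$

With a simulator for labels, $\tilde O\big(c(1+b^{\max}/w)H^3/\varepsilon^2\big)$ samples suffice. Refining the energy unit multiplies $b^{\max}$ and $w$ by the same factor. This changes the new bound only through logarithms, while the bound of Section II-C grows linearly.

### B. Randomized Reconfiguration

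Suppose that the LS randomizes over $d$ configurations, which serve as labels, and that

$$\frac1{2d}\le K(y|x)\le\frac2d\quad\text{for all }x,y.$$

Then $C(0)\le2$, although $K$ can have rank $d$. For an example, take the uniform row together with the rows $(1+v/2)/d$, where $v$ ranges over the nonconstant rows of a Sylvester–Hadamard matrix.

Here the attacker cannot prevent coverage, since $W_n\ge\frac14\sum_{i\le n}E_i$. Chernoff's bound gives $\Pr(\sum_{i\le n}E_i<n/2)\le e^{-n/8}$. By Proposition 1, (10) holds with probability at least $1-2\delta$ after

$$\big\lceil8\Lambda H^3/\varepsilon^2\big\rceil$$

slots of arbitrary play, with no simulator or mixing assumption.

For comparison, run minimax-PDS from zero in a game with $r^k=0$, $r^u=1$ and no termination. Then $Q_*=H$. After $n$ slots, at most $n$ entries of $\tilde Q$ are nonzero and each is at most $H$, so $Q\le2nH/d$. At least $d/4$ slots are needed to reach error $H/2$, whatever the learning rates. When $|\mathcal X|$ is polynomial in $d$, halving-PDS reduces this linear dependence on $d$ to a logarithmic one.

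### C. Rare Incidents in a Cloud Service

Suppose that each triple leads to a common normal label with probability $1-p$, and to its own incident label with probability $p\le1/2$. An adequate allocation gives $\Lambda H^3/\varepsilon^2$ to the normal label and the following amount to each incident label.

| Incident probability | Allocation per incident label |
|---|---|
| $p\le\varepsilon/(4H^2)$ | $0$ |
| $\varepsilon/(4H^2)<p\le1/H$ | $\Lambda p^2H^4/\varepsilon^2$ |
| $p>1/H$ | $\Lambda pH^3/\varepsilon^2$ |

Under the conditions of Proposition 2(a), these orders are necessary for fixed allocations once $p\ge100\varepsilon/H^2$. The kernel, the horizon and the accuracy therefore interact, and the cost is not simply a capacity of $K$ multiplied by $H^3/\varepsilon^2$.

## V. Related Works

PDS learning was developed for single agents in [10], [11] and extended to zero-sum games in [1]. For tabular MDPs, the order $H^3/\varepsilon^2$ per state-action pair was established over increasing ranges of $\varepsilon$ in [12]–[14], and with the sharp logarithm in [15]. Zero-sum games are treated in [16], [17]. The latter covers all accuracies through a variance penalty and a leave-one-out argument. On deterministic kernels, the present bounds give the known polynomial order with larger logarithmic factors. The gain arises when the known stage is random.

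The closest sample bounds are those for linear transition models with anchors [4]–[7]. They are linear in the dimension, and their optimality refers to a worst-case feature map. Propositions 1–3 concern each given kernel, and Proposition 1 includes simultaneous moves, all $\varepsilon\le H$ and adaptively generated data. Other kinds of partial knowledge are studied in [18], [19].

Known intermediate distributions have also been exploited in one-step problems. Truncated importance weights of the kind in (7) appear in causal bandits [20], and a chi-squared capacity controls regret under mediator feedback [21]. The present results give an analogue for discounted games, where the horizon determines which tail of the importance weights matters.

Several proof ingredients are borrowed. Certifying a policy by a Bellman subsolution is the monotonicity technique of [22]. Lemma 4 is a form of the total variance argument of [12]. Taking a maximum of iterates to obtain a subsolution is classical for monotone maps [23]. The use of logarithmically many, progressively easier problems was suggested by recursive regularization in convex optimization [24], [25]. The clocks in (6) rest on the random time change used to simulate reaction networks [26]. To our knowledge, the demand condition and the statistical certification by halving horizons are new.

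## VI. Conclusions and Future Works

The demand (3) describes how much of the unknown stage a defender must observe. Covering an adequate allocation yields an accurate quality function and a secure stationary policy against any attacker. For games that may end, and under the other conditions of Proposition 2, a fixed allocation cannot be substantially smaller.

Three questions remain. The first is the exact dependence on $H$ for a learner that steers its sampling. The second is the rate for each kernel when the game is known never to end. The third is what can be guaranteed when the attacker prevents coverage, in which case $Q_*$ need not be identifiable and a regret criterion is more suitable.

## Appendix A
## Proof of Proposition 1

Four lemmas are needed. Throughout, $\tau_0=\varepsilon/(4H^2)$.

*Lemma 1:* Let $\Pi_y$, $y\in\mathcal Y$, be independent unit-rate Poisson processes on $(0,\infty)$, whose points carry independent marks with law $U(\cdot|y)$. The play can be realized jointly with these processes so that, for all $n$ and $y$, the stamped records with label $y$ from the first $n$ slots are exactly the marked points of $\Pi_y$ in $(0,M_n(y)]$.

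*Proof:* Give the players an independent source of randomness. Call the part of $\Pi_y$ beyond its current exposure, shifted to start at zero, its *residual*. We construct the play by induction and maintain that, given the history, the residuals are independent copies of the original processes.

Choose $x_n$ by the players' rule. Move along all residuals at once, at speed $K(y|x_n)$ for label $y$. By superposition, the points met form a Poisson process of rate $\sum_yK(y|x_n)=1$. Its points carry independent label-outcome pairs, with the label drawn from $K(\cdot|x_n)$ and the outcome from $U(\cdot|y)$.

Let $E_n$ be the time of the first point, and let its mark be the record of slot $n$. These variables have the required conditional law. The clocks advance as in (6), and the only point passed lies at $M_n(y_n)$ in $\Pi_{y_n}$. By the strong Markov property, the superposed process restarts afresh after this point. The residuals with zero speed have not been inspected. The induction hypothesis is therefore restored. ■

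From now on, define batch $j$ by restricting each $\Pi_y$ to $((j-1)\lambda(y),j\lambda(y)]$. These batches are independent and have the same law as the simulator batches. They equal the collected batches when $T_m<\infty$. It suffices to prove (10) for them.

Let $P^\circ_x$ be the true law of the total reward and next state at $x$. Let $P_x$ be the law obtained by replacing this pair with $(0,\bot)$ whenever the label is in $B_x$. A label outside $B_x$ with $K(y|x)>0$ has $\lambda(y)>0$. Hence $\mathbb E\nu_x^j=P_x$.

*Lemma 2:* For every $x$, $K(B_x|x)\le\tau_0$. For every $x$, $j$ and fixed function $g$ of $(\rho,s')$ with values in $[0,1]$, with probability at least $1-4e^{-L}$,

$$|\hat P^j_xg-P_xg|\le\theta\big(\operatorname{Var}_{P_x}g+1/H\big).\tag{16}$$

*Proof:* Put

$$\Gamma=\frac{\Lambda H^2}{(J+1)\varepsilon^2}=\frac{32L\ell}{\theta^2},\qquad t_0=\frac1{\Gamma H},\qquad t_1=\frac4{\Gamma\varepsilon}=\frac{t_0}{H\tau_0}=e^\ell t_0 .$$

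Let $A_t=\{y:K(y|x)>t\lambda(y)\}$ and $k(t)=K(A_t|x)$. Then $B_x=A_{t_1}$.

Suppose that $t\ge t_0$ and $k(t)>\tau_0$. Since $\kappa(A_t)\ge k(t)$, condition (5) gives

$$\Gamma Hk(t)\min\{1,Hk(t)\}\le\lambda(A_t)<k(t)/t.$$

Thus $\min\{1,Hk(t)\}<t_0/t\le1$, which forces $k(t)<t_0/(Ht)$. For $t\le t_1$ we also have $\tau_0\le t_0/(Ht)$. So, whether or not $k(t)>\tau_0$,

$$k(t)\le\frac{t_0}{Ht}\qquad(t_0\le t\le t_1).\tag{17}$$

Taking $t=t_1$ proves the first assertion.

For the second, we use Bernstein's inequality for Poisson sums [27]. If a Poisson process has finite intensity measure $\zeta$, $|F|\le b$ and $v=\int F^2d\zeta$, then the sum of $F$ over its points is within $\sqrt{2vL}+bL$ of $\int F\,d\zeta$ with probability at least $1-2e^{-L}$.

Fix $f$ with $|f|\le1$, and set $\sigma=P_xf^2+1/H$. The random part of $\nu^j_xf$ is such a sum. Its weights are $w(y)=K(y|x)/\lambda(y)\le t_1$, with $0/0=0$. By (17), its variance satisfies

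$$\begin{aligned}
v&=\sum_{y\notin B_x}K(y|x)\,w(y)\,\mathbb E[f^2|x,y]\\
&\le t_0P_xf^2+\sum_{y\notin B_x}K(y|x)\big(w(y)-t_0\big)_+\\
&\le t_0P_xf^2+\int_{t_0}^{t_1}k(t)\,dt\le t_0\Big(P_xf^2+\frac\ell H\Big)\le\frac{\ell\sigma^2}{\Gamma}.
\end{aligned}$$

The last step uses $\ell\ge1$ and $\sigma\ge1/H$. Similarly, $t_1\le4H\sigma/(\Gamma\varepsilon)$. With probability at least $1-2e^{-L}$, therefore,

$$|\nu^j_xf-P_xf|\le\sigma\Big(\frac\theta4+\frac{\theta^2H}{8\ell\varepsilon}\Big)\le\frac{\theta\sigma}2.$$

Apply this to $f=1$ and to $f=g-P_xg$. The first choice gives $\nu_x^j1\ge1-\theta\ge1/2$. The second then gives (16), because $\hat P^j_xg-P_xg=\nu^j_x(g-P_xg)/\nu^j_x1$. ■

Since $0\le Z_u\le1$ and $Z_u(0,\bot)=0$, the first assertion of Lemma 2 implies

$$0\le P_x^\circ Z_u-P_xZ_u\le\tau_0\qquad\text{for }u\in[0,1]^{\mathcal S}.\tag{18}$$

Let $\mathcal T_\eta$ be the deterministic operator obtained from (9) by replacing $\hat P^j_x$ with $P_x$.

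*Lemma 3:* (a) For $0\le\eta\le1/2$, the operators $\mathcal T_\eta$ and $\hat{\mathcal T}_{j,\eta}$ map $[0,1]^{\mathcal S}$ into itself. They are nondecreasing in $u$ and nonincreasing in $\eta$.

(b) Fix $j$, $u\in[0,1]^{\mathcal S}$ and $\eta\in[2\theta,1/2]$. With probability at least $1-8|\mathcal X|e^{-L}$, for all $x$,

$$G_{\eta+2\theta}(P_x,u)\le G_\eta(\hat P^j_x,u)\le G_{\eta-2\theta}(P_x,u).\tag{19}$$

*Proof:* In (a), only monotonicity in $u$ needs an argument. For random variables $Z\le Z'$ in $[0,1]$,

$$\operatorname{Var}Z'-\operatorname{Var}Z=\mathbb E\big[(Z'-Z)\big(Z'+Z-\mathbb E(Z'+Z)\big)\big]\le2\,\mathbb E(Z'-Z).$$

Hence $G_\eta(P,\cdot)$ is nondecreasing for every law $P$ when $\eta\le1/2$. The value of a matrix game is nondecreasing in its entries, which proves (a).

For (b), write $z=P_xZ_u$ and $\sigma=\operatorname{Var}_{P_x}Z_u+1/H$. Apply Lemma 2 to $Z_u$ and to $g=(Z_u-z)^2$. The function $g$ takes values in $[0,1]$, so $\operatorname{Var}_{P_x}g\le P_xg=\operatorname{Var}_{P_x}Z_u$. Both estimation errors are therefore at most $\theta\sigma$. Now

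$$\operatorname{Var}_{\hat P^j_x}Z_u=\hat P^j_xg-(\hat P^j_xZ_u-z)^2,\qquad|\hat P^j_xZ_u-z|\le1.$$

It follows that the empirical and true variances differ by at most $2\theta\sigma$. Thus

$$|G_\eta(\hat P^j_x,u)-G_\eta(P_x,u)|\le(1+2\eta)\theta\sigma\le2\theta\sigma,$$

which is (19). A union bound over $x$ completes the proof. ■

The next lemma bounds the cost of the penalty. Put $u_*=V_*/H$. This is the fixed point of the true scaled Shapley operator

$$(\mathcal T^\circ u)(s)=\operatorname{val}[P^\circ_{s,a,o}Z_u]_{a,o}.$$

*Lemma 4:* For $0\le\eta\le1/2$ and every integer $h\ge0$,

$$\mathcal T_\eta^h0\ge u_*-\beta^h-2\eta-H\tau_0 .$$

*Proof:* Let $\phi(z)=z-\eta z^2$. On $[0,1]$, this function is nondecreasing, concave and 1-Lipschitz. It also satisfies $\phi(0)=0$ and $z-\eta\le\phi(z)\le z$.

Fix $u$ and $s$. Let $\omega$ be an optimal mixed action of the attacker in the matrix $[G_\eta(P_{s,a,o},u)]_{a,o}$. For an LS action $a$, let $z$ and $v$ be the mean and variance of $Z_u$ under $\bar P=\sum_o\omega(o)P_{s,a,o}$. The variance of a mixture is at least the average of the variances, so

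$$(\mathcal T_\eta u)(s)\ge\sum_o\omega(o)G_\eta(P_{s,a,o},u)\ge z-\eta v-\eta/H.$$

Both $z$ and $(\mathcal T_\eta u)(s)$ lie in $[0,1]$. Since $\phi$ is nondecreasing and 1-Lipschitz there,

$$\phi\big((\mathcal T_\eta u)(s)\big)\ge\phi(z)-\eta v-\eta/H=\bar P\phi(Z_u)-\eta/H.$$

Concavity gives

$$\phi(Z_u)\ge(1-\beta)\phi(\rho)+\beta\phi(u(s'))\ge Z_{\phi(u)}-\eta/H.$$

Combining these inequalities with (18), and maximizing over $a$, we obtain

$$\phi(\mathcal T_\eta u)\ge\mathcal T^\circ\phi(u)-\tau_0-2\eta/H.$$

Let $e(u)=\max_s\big(u_*(s)-\phi(u(s))\big)_+$. Since $\mathcal T^\circ\phi(u)\ge u_*-\beta e(u)$, we have

$$e(\mathcal T_\eta u)\le\beta e(u)+\tau_0+2\eta/H.$$

Iterate from $e(0)\le1$, and use $u\ge\phi(u)$. ■

We now prove Proposition 1 in four steps. All penalties used are at most $\eta_0=\varepsilon/(8H)\le1/8$, and $\eta_{j-1}=\eta_j+4\theta$.

*Step 1: The good event.* For $1\le j\le J$, consider the $2h_j$ vectors

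$$\mathcal T_{\eta_{j-1}}^{\,i}u_{j-1},\qquad\mathcal T_{\eta_j}^{\,i}u_{j-1},\qquad0\le i<h_j .$$

They are determined by the first $j-1$ batches and the true game. Conditionally on those batches, Lemma 3(b) applies to each of them with batch $j$ and $\eta=\eta_j+2\theta$. It also applies to $u_J$ with batch $J+1$ and $\eta=2\theta$.

There are fewer than $2^{J+1}$ vectors in all. Thus (19) holds for all of them, except with probability at most $2^{J+4}|\mathcal X|e^{-L}=\delta$. Assume from now on that it does.

*Step 2: Bracketing a round.* Fix $j$, and abbreviate

$$\mathcal T_-=\mathcal T_{\eta_{j-1}},\qquad\mathcal T_+=\mathcal T_{\eta_j},\qquad\hat{\mathcal T}=\hat{\mathcal T}_{j,\eta_j+2\theta},\qquad u=u_{j-1}.$$

Suppose that $\mathcal T_-^iu\le\hat{\mathcal T}^iu\le\mathcal T_+^iu$ for some $i<h_j$, as is true for $i=0$. Step 1 and the monotonicity of $\hat{\mathcal T}$ give

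$$\mathcal T_-^{i+1}u\le\hat{\mathcal T}(\mathcal T_-^iu)\le\hat{\mathcal T}^{i+1}u\le\hat{\mathcal T}(\mathcal T_+^iu)\le\mathcal T_+^{i+1}u.$$

By induction,

$$\mathcal T_-^{h_j}u_{j-1}\le w_j\le\mathcal T_+^{h_j}u_{j-1}.\tag{20}$$

*Step 3: Halving the horizon.* We claim that

$$u_j\le\mathcal T_{\eta_j}^{h_j}u_j\qquad(0\le j\le J).\tag{21}$$

This holds for $j=0$, since $u_0=0$. Assume it for $j-1$, and recall that $h_{j-1}=2h_j$. The left side of (20), together with $\mathcal T_-\le\mathcal T_+$ and $w_j\le u_j$, gives

$$u_{j-1}\le\mathcal T_-^{h_j}\mathcal T_-^{h_j}u_{j-1}\le\mathcal T_-^{h_j}w_j\le\mathcal T_+^{h_j}u_j .$$

The right side of (20) gives $w_j\le\mathcal T_+^{h_j}u_j$. Taking the maximum of the two left-hand sides proves (21).

*Step 4: The outputs.* Since $h_1\ge H\ell$, we have $\beta^{h_1}\le e^{-\ell}=\varepsilon/(4H)$. Also $2\eta_0=H\tau_0=\varepsilon/(4H)$. By (20) and Lemma 4,

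$$u_J\ge w_1\ge\mathcal T_{\eta_0}^{h_1}0\ge u_*-\frac{3\varepsilon}{4H}.\tag{22}$$

For the last batch, (19) and (18) give

$$G_{4\theta}(P_x,u_J)\le\hat Q(x)/H\le P_x^\circ Z_{u_J}.\tag{23}$$

At $j=J$, inequality (21) reads $u_J\le\mathcal T_{4\theta}u_J$. Using (23), the choice of $\hat\pi$ and $Z_{u_J}\ge0$, we get

$$u_J(s)\le\max\Big\{0,\ \min_o\sum_a\hat\pi(s,a)\frac{\hat Q(s,a,o)}H\Big\}\le\min_o\sum_a\hat\pi(s,a)P^\circ_{s,a,o}Z_{u_J}.$$

The right side is the attacker's Bellman operator against $\hat\pi$, applied to $u_J$. This operator is a monotone contraction with fixed point $V^{\hat\pi}/H$. Iterating it yields $Hu_J\le V^{\hat\pi}\le V_*$. Together with (22), this proves the second part of (10).

Finally, $u_J\le u_*$ and (23) give $\hat Q\le Q_*$. In the other direction, $\operatorname{Var}_{P_x}Z_{u_J}+1/H\le5/4$. Hence (18), (22) and (23) give

$$Q_*-\hat Q\le\frac{3\beta\varepsilon}4+H\tau_0+5H\theta\le\frac{3\beta\varepsilon}{4}+\frac{(1-\beta)\varepsilon}4+\frac{5\varepsilon}{32}\le\varepsilon.\qquad■$$

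## Appendix B
## Proof of Corollary 1

Realize all runs on the processes of Lemma 1. Run $i$ fails with probability at most $\delta_i$, and $\sum_i\delta_i=\delta$. Thus no run fails with probability at least $1-\delta$. By the Borel–Cantelli lemma, only finitely many runs fail almost surely.

Let $i$ be the index used at time $n$, with $i=0$ and $\varepsilon_0=H$ if there is none. If no run fails, both errors are at most $\varepsilon_i$. Since $W_n<b_{i+1}$,

$$\varepsilon_i=2\varepsilon_{i+1}<2\sqrt{\Lambda(\varepsilon_{i+1},\delta_{i+1})H^3/W_n}.$$

For $i\ge1$ we have $4^i\le b_i\le W_n$. Therefore $\Lambda(\varepsilon_{i+1},\delta_{i+1})$ is polylogarithmic in the stated quantities, which proves (11).

A Poisson process has finitely many points in each bounded interval. If every label occurs infinitely often, Lemma 1 therefore forces $M_n(y)\to\infty$ for all $y$. Then $W_n\to\infty$, the index $i$ tends to infinity, and both errors tend to zero. ■

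## Appendix C
## Proof of Proposition 2

We use the change-of-measure inequality of [28, Lemma 1]. Consider two bandit models whose arm laws $U_0(\cdot|y)$ and $U_1(\cdot|y)$ are mutually absolutely continuous, and an adaptive sampling rule that stops almost surely. Suppose that an event determined at stopping has probability at least $1-\delta$ in model 0 and at most $\delta$ in model 1. Then

$$\sum_y\mathbb E_0N(\{y\})\,\mathrm{KL}\big(U_0(\cdot|y)\,\|\,U_1(\cdot|y)\big)\ge\ln\frac1{2.4\delta}.\tag{24}$$

Here the labels are the arms, and draws from the known kernel count as the learner's own randomization. An $(\varepsilon,\delta)$-correct learner supplies such an event whenever two games have the same $r^k$ and their quality functions differ by more than $2\varepsilon$ in some entry. We also use

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.$$

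*(a)* Write $\kappa=\kappa(B)$, and choose $x^\circ=(s^\circ,a^\circ,o^\circ)$ with $K(B|x^\circ)=\kappa$. Set $r^u=0$ and

$$r^k(s^\circ,a,o)=\tfrac12\big(1+\mathbf 1_{\{o\ne o^\circ\}}-\mathbf 1_{\{a\ne a^\circ\}}\big),$$

with $r^k=0$ at other states. In the game with parameter $q$, a label in $B$ leads to $\bot$ with probability $q$ and to $s^\circ$ otherwise. Every other label leads to $s^\circ$. We claim that

$$Q_*(x^\circ)=V_*(s^\circ)=v_q,\qquad v_q=\frac{H/2}{1+\beta H\kappa q}.$$

Consider the matrix with entries $r^k(s^\circ,a,o)+\beta\big(1-qK(B|s^\circ,a,o)\big)v_q$. Its entry at $(a^\circ,o^\circ)$ equals $v_q$. The other entries of row $a^\circ$ are at least $v_q$, because $K(B|x)\le\kappa$ for every $x$. The other entries of column $o^\circ$ are at most $\beta v_q$. Thus $(a^\circ,o^\circ)$ is a saddle point, and the claim follows from uniqueness in (2).

Put

$$t=\min\{1,H\kappa\},\qquad\Delta=\frac{50\varepsilon}{Ht},\qquad q_0=\frac t{2H\kappa},\qquad q_1=(1+\Delta)q_0 .$$

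The assumptions give $\Delta\le1/2$, $q_0\le1/2$ and $q_1\le3/4$. Since $\beta\ge1/2$,

$$v_{q_0}-v_{q_1}=\frac{H\beta t\Delta/4}{(1+\beta t/2)\big(1+\beta t(1+\Delta)/2\big)}\ge\frac{Ht\Delta}{21}>2\varepsilon.$$

The two games differ only at labels in $B$. At each of these, the divergence is at most

$$4q_0\Delta^2=\frac{5000\,\varepsilon^2}{H^3\kappa t}=\frac{5000}{D_\varepsilon(B)}.$$

Now (24) gives (12) in the game with parameter $q_0$.

*(b)* Set $r^k=1$ and $r^u=0$. In game 0, every label leads to a fixed state $s^\circ$ with probability $1/2$ and to $\bot$ otherwise. Every entry of $Q_*$ then equals $v=1/(1-\beta/2)\ge1$.

Given $B$, form game 1 by raising this probability to $1/2+\Delta$ on $B$, where $\Delta=5\varepsilon/\kappa(B)\le1/4$. The change increases the Shapley operator on nonnegative vectors, so the new value at $s^\circ$ is at least $v$. At a triple attaining $\kappa(B)$, the quality function rises by at least $\beta\kappa(B)\Delta v\ge5\varepsilon/2$.

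The divergence at each label of $B$ is at most $16\Delta^2/3\le134\varepsilon^2/\kappa(B)^2$. Inequality (24) gives (13) in game 0, which does not depend on $B$. ■

## Appendix D
## Proof of Proposition 3

A vector $\mu\ge0$ is feasible in (14) exactly when

$$\mu(B)\ge\kappa(B)-\tau\quad\text{for all }B\subseteq\mathcal Y,\tag{25}$$

because $\sum_y(K(y|x)-\mu(y))_+=\max_B\{K(B|x)-\mu(B)\}$.

*(a)* Let $\tau_i=2^{-i}/H$ for the integers $1\le i\le\log_2(16H/\varepsilon)$. Let $\mu_i$ attain $C(\tau_i)$, and put

$$m=\frac{8\Lambda H^4}{\varepsilon^2}\sum_i\tau_i\mu_i .$$

Suppose that $\kappa(B)>\varepsilon/(4H^2)$, and let $z=\min\{\kappa(B),1/H\}$. Then $\varepsilon/(4H^2)<z\le1/H$, so one of the chosen indices satisfies $z/4<\tau_i\le z/2$. For that index, (25) gives $\mu_i(B)\ge\kappa(B)/2$. Hence

$$m(B)\ge\Lambda H^4z\,\kappa(B)/\varepsilon^2=\Lambda D_\varepsilon(B),$$

and $m$ is adequate. Every $\tau_i$ lies in the range defining $\Psi(\varepsilon/16)$. Therefore

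$$m(\mathcal Y)\le\frac{\Lambda}{32}\log_2\Big(\frac{16H}\varepsilon\Big)\Psi(\varepsilon/16)\le\Lambda\ell\,\Psi(\varepsilon/16).$$

The bound on $\Psi$ follows from $\tau\le1/H$ and $C(\tau)\le C(0)$.

For the rank bound, choose for each $y$ a triple $x(y)$ attaining $\bar K(y)$. Define

$$R(x,x')=\sum_{y:\,x(y)=x'}K(y|x).$$

The matrix $R$ is stochastic and has trace $C(0)$. It is the product of $K$ and a zero-one matrix, so it has at most $\operatorname{rank}K$ nonzero eigenvalues, counted with multiplicity. Each has modulus at most one. Thus $C(0)\le\operatorname{rank}K$.

*(b)* At $\delta=1/8$, the logarithm in (12) exceeds one. Fix $\tau\in[100\varepsilon/H^2,1/H]$, and put $\mu=5000\,\varepsilon^2m/(H^4\tau)$. If $\kappa(B)>\tau$, then (12) gives

$$\mu(B)\ge\kappa(B)\,\frac{\min\{\kappa(B),1/H\}}{\tau}\ge\kappa(B).$$

If $\kappa(B)\le\tau$, then (25) holds trivially. So $\mu$ is feasible, and

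$$m(\mathcal Y)\ge\frac{H^4\tau C(\tau)}{5000\,\varepsilon^2}.$$

Maximizing over $\tau$ gives $m(\mathcal Y)\ge2\Psi(100\varepsilon)$.

*(c)* Work in the game of Proposition 2(b). For $\tau\in[20\varepsilon,1/H]$, put $\mu(y)=134\,\varepsilon^2\,\mathbb EN(\{y\})/\tau$. By (13), $\mu(B)\ge\kappa(B)^2/\tau\ge\kappa(B)$ whenever $\kappa(B)>\tau$. Hence $\mu$ is feasible, and

$$\mathbb EN(\mathcal Y)\ge\frac1{134\,\varepsilon^2}\max_{20\varepsilon\le\tau\le1/H}\tau C(\tau)=\frac{400}{134}\,\Psi(20H^2\varepsilon).\qquad■$$
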